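# From loss flatness to memorization: only sharp minima generalize in shallow ReLU networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Sharp minima can generalize, and flat minima can overfit. These facts leave room for a weak form of the flat-minima hypothesis: that *some* of the flattest minima generalize whenever the task is learnable. We show that this fails for overparameterized one-hidden-layer ReLU networks with biases, Gaussian inputs and quadratic loss. At width $m$, there is a teacher with $O(\log m)$ units on which every nearly flattest interpolator does essentially no better than the zero function. Minimum-norm interpolation learns the same teacher from $d\,\mathrm{polylog}(m)$ samples in dimension $d$. The obstruction also affects ordinary teachers, down to a single ReLU. For these we find an exact sharpness threshold, strictly above the minimum, below which every network has test error at least of order $\log^{-3}m$. For halfspace labels, the best attainable test error is inversely proportional to the permitted sharpness. No bound on the weights is assumed. The failure occurs for the Hessian trace, the top eigenvalue and the objective of sharpness-aware minimization.

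## 1 Introduction

The idea that flat minima generalize goes back to Hochreiter & Schmidhuber (1997). It motivates sharpness-aware minimization, or SAM (Foret et al., 2021), and the study of label noise as an implicit penalty on the Hessian trace (Blanc et al., 2020; Damian et al., 2021). It has been proved for low-rank matrix recovery (Ding et al., 2024) and for two-layer networks without biases (Wu & Su, 2023; Wen et al., 2023; Vardhan et al., 2026). On the other hand, a good minimum can be made arbitrarily sharp (Dinh et al., 2017), and a bad minimum can be among the flattest (Wen et al., 2023). Building on Ma & Ying (2021), Chen, Recanatesi & Shea-Brown (2023) proposed that sharpness measures local compression of representations. They asked when this compression yields generalization, and how it relates to neural collapse.

These counterexamples allow flatness to be a sound but incomplete preference. The flattest minima might always contain a good one, to be selected by a secondary bias such as small norm. This is what happens in the example of Wen et al. (2023). We prove that in the Gaussian teacher–student model, flatness can exclude *all* the good minima, so that no rule for breaking ties can help.

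The contributions are as follows.

1. **A learnable task on which every flat minimum fails.** Flat networks explain almost none of the signal, even with exponentially many samples. Every minimum-norm interpolator succeeds with polynomially many (Theorem 4.1).
2. **An exact threshold for fixed teachers.** A network flatter than its teacher by any fixed factor needs width $\exp(c\varepsilon^{-1/3})$ to reach test error $\varepsilon$. The flattest interpolators are flatter than the teacher by such a factor (Theorem 4.2).
3. **A reversed trade-off.** For halfspace labels, allowing $\omega$ times the minimum sharpness gives optimal test error $\Theta(1/\omega)$ (Theorem 4.3).
4. **Consequences for objectives and representations.** The failure covers all global minimizers of the SAM objective and of the trace-regularized loss (Corollary 4.4). The flattest representations cannot exhibit neural collapse (Proposition 3.5).

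**On the scope of the results.** The theorems concern one hidden layer, Gaussian inputs and squared error. Within this setting the lower bounds hold for all parameter vectors at once, whatever algorithm produced them.

**Paper organization.** Section 2 gives the setup and the closest earlier results. Section 3 explains what flatness removes from a representation. Section 4 states the main theorems, and Section 5 discusses them. Proofs are in the appendices.

## 2 Background and setup

Let $\sigma(z)=\max(z,0)$, and consider

$$
f_\theta(x)=\sum_{j=1}^m a_j\,\sigma(w_j\cdot x+b_j),\qquad L(\theta)=\frac1{2n}\sum_{i=1}^n\big(f_\theta(x_i)-y_i\big)^2 .
$$

The inputs $x_i\sim\mathcal N(0,I_d)$ are independent, and $y_i=f^*(x_i)$. An *interpolator* is a parameter vector with $L(\theta)=0$.

We write $|\cdot|$ for the Euclidean norm. For functions, $\langle f,g\rangle=\mathbb E[fg]$ and $\|f\|_p=(\mathbb E|f|^p)^{1/p}$ refer to the standard Gaussian measure, and $\|f\|=\|f\|_2$. The test error is $\mathrm{Err}(\theta)=\|f_\theta-f^*\|^2$. The variable $Z$ is standard normal, with density $\varphi$.

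With the convention $\sigma'(0)=0$, set $G(\theta)=\frac1n\sum_i\nabla_\theta f_\theta(x_i)\nabla_\theta f_\theta(x_i)^\top$. This is the Hessian of $L$ at an interpolator whose preactivations $z_{ij}=w_j\cdot x_i+b_j$ are nonzero. The *sharpness* is its trace,

$$
S(\theta)=\frac1n\sum_{i,j}\Big(\sigma(z_{ij})^2+a_j^2r_i^2\,\mathbf 1[z_{ij}>0]\Big),\qquad r_i=\sqrt{1+|x_i|^2}. \tag{1}
$$

We also consider the top eigenvalue $\lambda_{\max}(\theta)$ of $G(\theta)$ and the SAM objective $L_\rho(\theta)=\max_{|\epsilon|\le\rho}L(\theta+\epsilon)$. To treat the three together, define

$$
\bar S(\theta)=\min\Big\{\frac{S(\theta)}{\sqrt d},\ \lambda_{\max}(\theta),\ \inf_{\rho>0}\frac{L_\rho(\theta)}{\rho^2}\Big\}.
$$

Thus $\bar S$ is small if the network is flat in any one of the three senses.

**Conventions.** Positive constants $C,c$ may change from line to line. They may depend on fixed parameters such as $\delta$ and $T$, and on the teacher in Theorem 4.2. They never depend on $d,n,m,k$ or $\theta$. We always assume $m\ge2$, $d\ge C$ and $n\ge Cd$. "With high probability" means with probability at least $1-Ce^{-cd}$. The *overparameterized regime* is

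$$
n\le\min\{m,\ e^{d/64}\}.
$$

The minimum sharpness is attained by assigning one unit to each example. This construction and the formula below are due to Wen et al. (2023); see also Liang et al. (2025b). Appendix A verifies them for Gaussian inputs and adds the bound on $L_\rho$.

**Lemma 2.1.** *In the overparameterized regime, with high probability, $d/2\le|x_i|^2\le2d$ for all $i$, and the following holds for all labels. The least sharpness of an interpolator is*

$$
S_{\min}=\frac2n\sum_i r_i|y_i| .
$$

*For each $\rho>0$, it is attained by an interpolator $\theta_{\rm mem}$ with*

$$
\lambda_{\max}(\theta_{\rm mem})=\frac2n\max_i r_i|y_i|,\qquad L_\rho(\theta_{\rm mem})\le\frac{2\rho^2\max_i r_i|y_i|+\rho^4\max_i r_i^2}{n}.
$$

The closest earlier negative results are of three kinds.

1. Wen et al. (2023) and Harwani (2026) exhibit memorizing networks that *tie* in sharpness with generalizing networks. Schliserman et al. (2025) design convex losses with bad flat minimizers.
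2. Liang et al. (2025a,b) prove worst-case lower bounds over classes of stable minima, using rarely active units. These bounds do not exclude good flat minima for a given teacher.
3. Nacson et al. (2023) give a function that stable shallow networks cannot approximate well at a nonvanishing step size, although deeper networks can. Our obstruction is quantitative and applies to targets that the student represents exactly.

## 3 From flatness to the loss of fine features

A unit with $w_j\ne0$ computes $c_j\sigma(v_j\cdot x-t_j)$, where $v_j=w_j/|w_j|$, $t_j=-b_j/|w_j|$ and $c_j=a_j|w_j|$. We sort the units by the distance of their hyperplanes from the origin.

**Definition 3.1.** Fix $T\ge1$. A unit is **central** if $w_j\neq0$ and $|t_j|<T$, and **peripheral** otherwise. The **central weight** is $V_T(\theta)=\sum_{j\text{ central}}|c_j|$.

### 3.1 Sharpness bounds the central units

A central unit is active on a fixed fraction of the sample, so its weight contributes to the curvature. Its cost is described by the positive decreasing function

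$$
g(t)=\sqrt{\mathbb P(Z>t)\;\mathbb E\,\sigma(Z-t)^2}.
$$

**Lemma 3.2.** *Fix $T\ge1$ and $\delta>0$. With high probability, for all widths and all $\theta$,*

$$
V_T(\theta)\le C\,\bar S(\theta),\qquad \sum_{j\text{ central}}|c_j|\,g(t_j)\le(1+\delta)\frac{S(\theta)}{2\sqrt d}.
$$

The proof, in Appendix B, follows the weighted path-norm arguments of Mulayoff et al. (2021), Nacson et al. (2023) and Wu & Su (2023).

### 3.2 Peripheral units cannot replace central units

Sharpness gives no such control over peripheral units. A unit that is inactive on the sample can carry any weight without changing $G$. In high dimension, many such units can be active at a typical test point. We must therefore rule out their combining, perhaps through very large cancellations, to reproduce the target.

**Definition 3.3.** For $k\ge2$ and $\tau\in\mathbb R$, the **probe** at frequency $k$ and position $\tau$ is $H_{k,\tau}=\mathcal Dh_{k,\tau}$, where

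$$
h_{k,\tau}(z)=e^{-k(z-\tau)^2/2+\mathrm ik(z-\tau)},\qquad \mathcal Dh=\frac{(h\varphi)''}{\varphi}=h''-2zh'+(z^2-1)h .
$$

For a unit vector $u$ and a function $H$ on $\mathbb R$, write $H^u(x)=H(u\cdot x)$.

Suppose $h,h',h''$ are bounded. Two integrations by parts along $u$ show that $(\mathcal Dh)^u$ is orthogonal to all affine functions, and that for unit $v$,

$$
\big\langle\sigma(v\cdot x-t),(\mathcal Dh)^u\big\rangle=\alpha^2\varphi(t)\,\mathbb E\,h(\alpha t+\beta Z),\qquad \alpha=u\cdot v,\quad\beta=\sqrt{1-\alpha^2}. \tag{2}
$$

In particular, a unit with $(v,t)=(u,\tau)$ has correlation $\varphi(\tau)$ with the probe at every frequency. The correlation of peripheral units decays exponentially.

**Proposition 3.4.** *Let $f$ be an affine function plus at most $m$ units $c_j\sigma(v_j\cdot x-t_j)$, with $|v_j|=1$, $|t_j|\ge2|\tau|+4$ and arbitrary real $c_j$. For every unit vector $u$ and every $k\ge2$,*

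$$
\big|\langle f,H_{k,\tau}^u\rangle\big|\le C\,m^8k^4e^{-k/8}\,\|f\|,
$$

*where $C$ is an absolute constant.*

The proof is in Appendix C. It groups nearly coincident hyperplanes into clusters. Although individual coefficients are uncontrolled, every moment of a cluster is bounded in terms of $\|f\|$. A Taylor expansion of the probe then finishes the argument.

The underlying principle comes from limited-data tomography, where a singularity is visible only from hyperplanes tangent to it (Quinto, 1993). Gaussian wave packets are the standard probes for such questions (Sjöstrand, 1982). Oscillating test functions were used for neural network lower bounds by Eldan & Shamir (2016) and Daniely (2017).

### 3.3 Connection to neural collapse

Let $F(x)=(\sigma(w_j\cdot x+b_j))_{j\le m}$ be the hidden representation. Neural collapse requires its variance within a class to vanish relative to the class means (Papyan et al., 2020). At the flattest minima this ratio grows with the sample size.

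**Proposition 3.5.** *In the overparameterized regime, with high probability, every unit of every interpolator with $S=S_{\min}$ is active on at most $d+1$ training inputs. For every nonempty set $I$ of training examples, with mean representation $\bar F_I$,*

$$
\frac1{|I|}\sum_{i\in I}|F(x_i)-\bar F_I|^2\ \ge\ \Big(\frac{|I|}{d+1}-1\Big)|\bar F_I|^2 .
$$

The proof is in Appendix A.

## 4 Flat minima do not generalize

The results of this section are proved in Appendices D and E.

### 4.1 Flatness fails completely where small norm succeeds

**Theorem 4.1.** *Fix $\delta\in(0,1)$. For every $k\ge C$ there is a teacher network $f^*$ with at most $Ck$ units, $|f^*|\le1$ and $\|f^*\|^2\ge1/3$, such that the following hold with high probability.*

*(a) Every network of width $m\le e^{k/100}$ with $\bar S(\theta)\le ck^2$ satisfies*

$$
\mathrm{Err}(\theta)\ge(1-\delta)\|f^*\|^2 .
$$

*(b) In the overparameterized regime, $S_{\min}\le4\sqrt d$. Hence the sharpness condition in (a) holds whenever $S(\theta)\le(c/4)k^2S_{\min}$.*

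*(c) At every width $m\ge Ck$, every interpolator minimizing $|\theta|$ satisfies*

$$
\mathrm{Err}(\theta)\le Ck^4\sqrt{d\log n/n}.
$$

The zero function has error $\|f^*\|^2$, so (a) says that essentially nothing is learned. Two choices of $k$ show the size of the separation.

- If $m$ is polynomial in $d$, take $k=O(\log d)$. Minimum-norm interpolation has vanishing error with $n=d\log^{10}d$ samples. All flattest interpolators fail for every $Cd\le n\le m$.
- Take $k=100d$. Minimum-norm interpolation has vanishing error with $n=d^{10}$. All flattest interpolators of width $n\le m\le e^d$ fail for $n$ up to $e^{d/64}$.

### 4.2 A student cannot be flatter than its teacher and learn at a polynomial rate

The teacher above oscillates. Now consider any fixed teacher

$$
f^*(x)=\sum_l a_l^*\,\sigma(u_l\cdot x-\tau_l),\qquad |u_l|=1,\quad\tau_l\ge0,\quad a_l^*\ne0, \tag{3}
$$

whose finitely many hyperplanes are distinct. "Fixed" means that the $a_l^*$, the $\tau_l$ and the inner products $u_l\cdot u_{l'}$ do not depend on $d$. Put

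$$
R^*=\sum_l|a_l^*|\,g(\tau_l),\qquad S^*=2\sqrt d\,R^*,\qquad \kappa^*=\mathbb E|f^*|/R^* .
$$

**Theorem 4.2.** *Fix a teacher (3) and $\delta\in(0,1)$. With high probability:*

*(a) Every network of any width $m$, with $S(\theta)\le(1-\delta)S^*$ or with $\bar S(\theta)\le c$, satisfies*

$$
\mathrm{Err}(\theta)\ge c/\log^3m .
$$

*(b) A rescaling of the teacher has zero test error and $S(\theta)\le(1+\delta)S^*$.*

*(c) We have $\kappa^*<1$, and $S_{\min}\le(\kappa^*+\delta)S^*$ in the overparameterized regime.*

For a single ReLU $\sigma(u\cdot x)$, the threshold is $S^*=\sqrt d$ and $\kappa^*=\sqrt{2/\pi}$. Even on this task, no flattest interpolator of polynomial width has polynomially small error.

### 4.3 For halfspaces, error is inversely proportional to sharpness

**Theorem 4.3.** *Let $f^*(x)=\operatorname{sign}(u\cdot x)$ with $|u|=1$. With high probability:*

*(a) Every network of any width $m$ satisfies*

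$$
\mathrm{Err}(\theta)\ge\frac{c}{\bar S(\theta)+\log m}.
$$

*(b) If $n\le e^{d/64}$, $m\ge n+3$ and $C\log m\le\omega\le e^{d/32}$, then*

$$
\frac c\omega\ \le\ \inf\big\{\mathrm{Err}(\theta):L(\theta)=0,\ S(\theta)\le\omega S_{\min}\big\}\ \le\ \frac C\omega .
$$

### 4.4 Sharpness-minimizing objectives inherit the failure

**Corollary 4.4.** *In the overparameterized regime, with high probability, the lower bounds $(1-\delta)\|f^*\|^2$ (for $m\le e^{k/100}$), $c/\log^3m$ and $c/\log m$ hold on the three respective tasks for:*

1. *every interpolator minimizing $S$;*
2. *every interpolator minimizing $\lambda_{\max}$;*
3. *every global minimizer of $L+\mu S$, for any $\mu>0$;*
4. *every global minimizer of $L_\rho$, for any $0<\rho\le1$.*

*In each case it suffices that the objective value is at most that of $\theta_{\rm mem}$.*

## 5 Discussion: connection to compression and training

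**Compression.** Chen et al. (2023) measure compression by the norm of the input gradient at training points. For the memorizing network of Appendix A with $M=2$, this norm is $2|y_i|/|x_i|$. On the single-ReLU task its average is of order $d^{-1/2}$, whereas the teacher's is of order one. The flatter network is thus much more compressed locally, yet it predicts almost zero on fresh inputs. Proposition 3.5 shows that its representation is also far from collapsed.

**Training.** Linear stability of gradient descent with step size $\eta$ requires $\lambda_{\max}\le2/\eta$. Every such minimum therefore has error at least $c\min\{\eta,1/\log m\}$ on halfspace labels.

There is also no sharpness barrier protecting a good solution. Suppose an interpolator $\theta$ has $n$ further units set to zero. The networks $(\sqrt{1-s}\,\theta,\sqrt s\,\theta_{\rm mem})$, $0\le s\le1$, all interpolate, and their sharpness decreases linearly to $S_{\min}$. This agrees with the observation of Wen et al. (2023) that prolonged SAM training can worsen test performance. We do not prove that a particular algorithm follows such a path.

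**The role of width.** Some dependence on $m$ is unavoidable. Units that are inactive on the sample change neither $L$ nor $G$. By the support theorem for the Radon transform (Helgason, 1999), they can approximate any square-integrable function outside the convex hull of the sample. Our bounds show how many of them such a repair requires.

**Limitations.** An output bias does not affect part (a) of any of the three theorems, because Proposition 3.4 allows an arbitrary affine term. We make no claim about deeper networks, classification error or weight-normalized measures such as adaptive sharpness. We do not know whether the exponent $3$ in Theorem 4.2 is optimal.

## 6 Summary and Conclusion

Sharpness limits the units whose hyperplanes pass near the center of the data. The other units can memorize the sample at minimal curvature, but at moderate width they cannot express fine features of the target, whatever their weights. In the Gaussian teacher–student model, accurate prediction therefore requires a definite amount of sharpness. Minimizing sharpness can discard every solution that generalizes.

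## References

- Blanc, Gupta, Valiant & Valiant (2020). Implicit regularization for deep neural networks driven by an Ornstein–Uhlenbeck like process. COLT.
- Chen, Recanatesi & Shea-Brown (2023). A simple connection from loss flatness to compressed neural representations. arXiv:2310.01770; TMLR, 2026.
- Damian, Ma & Lee (2021). Label noise SGD provably prefers flat global minimizers. NeurIPS.
- Daniely (2017). Depth separation for neural networks. COLT.
- Ding, Drusvyatskiy, Fazel & Harchaoui (2024). Flat minima generalize for low-rank matrix recovery. *Information and Inference*.
- Dinh, Pascanu, Bengio & Bengio (2017). Sharp minima can generalize for deep nets. ICML.
- Eldan & Shamir (2016). The power of depth for feedforward neural networks. COLT.
- Foret, Kleiner, Mobahi & Neyshabur (2021). Sharpness-aware minimization for efficiently improving generalization. ICLR.
- Harwani (2026). Do flatter minima drive better generalization? An algorithmic separation in grokking. arXiv:2610.11206.
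- Helgason (1999). *The Radon Transform*, 2nd ed. Birkhäuser.
- Hochreiter & Schmidhuber (1997). Flat minima. *Neural Computation*.
- Janson (1997). *Gaussian Hilbert Spaces*. Cambridge University Press.
- Liang, Qiao, Wang & Parhi (2025a). Stable minima of ReLU neural networks suffer from the curse of dimensionality. arXiv:2506.20779.
- Liang, Cloninger, Parhi & Wang (2025b). Generalization below the edge of stability: the role of data geometry. arXiv:2510.18120.
- Ma & Ying (2021). On linear stability of SGD and input-smoothness of neural networks. NeurIPS.
- Mulayoff, Michaeli & Soudry (2021). The implicit bias of minima stability: a view from function space. NeurIPS.
- Nacson, Mulayoff, Ongie, Michaeli & Soudry (2023). The implicit bias of minima stability in multivariate shallow ReLU networks. ICLR.
- Neyshabur, Tomioka & Srebro (2015). Norm-based capacity control in neural networks. COLT.
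- Papyan, Han & Donoho (2020). Prevalence of neural collapse during the terminal phase of deep learning training. *PNAS*.
- Quinto (1993). Singularities of the X-ray transform and limited data tomography in $\mathbb R^2$ and $\mathbb R^3$. *SIAM J. Math. Anal.*
- Schliserman, Vansover-Hager & Koren (2025). Flat minima and generalization: insights from stochastic convex optimization. Preprint.
- Sjöstrand (1982). Singularités analytiques microlocales. *Astérisque* 95.
- Vardhan, Taheri & Mazumdar (2026). Flatness and generalization: learning multi-index models with homogeneous neural networks. arXiv:2606.04429.
- Vershynin (2018). *High-Dimensional Probability*. Cambridge University Press.
- Wen, Li & Ma (2023). Sharpness minimization algorithms do not only minimize sharpness to achieve better generalization. arXiv:2307.11007.
- Wu & Su (2023). The implicit regularization of dynamical stability in stochastic gradient descent. ICML.

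## A Proof of Lemma 2.1 and Proposition 3.5

**Lemma 2.1.** Applying the AM–GM inequality to each term of (1) gives

$$
S(\theta)\ge\frac2n\sum_{i,j}r_i|a_j|\sigma(z_{ij})\ge\frac2n\sum_ir_i|f_\theta(x_i)|. \tag{4}
$$

For $i\ne l$,

$$
\mathbb P(x_i\cdot x_l\ge|x_i|^2/2)\le\mathbb Ee^{-|x_i|^2/8}=(5/4)^{-d/2}\le e^{-d/9}.
$$

Also $\mathbb P(|x_i|^2\notin[d/2,2d])\le2e^{-d/16}$. Since $n\le e^{d/64}$, with high probability none of these events occurs.

For $M\ge2$ and $y_i\ne0$, give unit $i$ the output weight $\operatorname{sign}(y_i)\sqrt{|y_i|/r_i}$ and the preactivation

$$
\sqrt{r_i|y_i|}\,\Big(1+M\Big(\frac{x_i\cdot x}{|x_i|^2}-1\Big)\Big).
$$

Give all other units $a=0$, $w=0$ and $b=-M$. Among the training inputs, unit $i$ is active only at $x_i$, where it outputs $y_i$. The gradients $\nabla_\theta f_\theta(x_i)$ have disjoint supports and squared norms $2r_i|y_i|$. This gives the formulas for $S_{\min}$ and $\lambda_{\max}$.

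For $M$ large enough, a perturbation of norm at most $\rho$ cannot make a negative training preactivation positive. If $\epsilon_i$ is the perturbation of unit $i$, the output at $x_i$ then changes by at most $|\epsilon_i|\sqrt{2r_i|y_i|}+r_i|\epsilon_i|^2/2$. Squaring and using $\sum_i|\epsilon_i|^2\le\rho^2$ gives the bound on $L_\rho$. ∎

**Proposition 3.5.** Equality in (4) forces $z_{ij}=|a_j|r_i$ whenever $z_{ij}>0$. If unit $j$ is active at $x_i$, the nonzero vector $(w_j,b_j,-|a_j|)$ is therefore orthogonal to $(x_i,1,r_i)\in\mathbb R^{d+2}$.

The coordinate functions of $(x,1,\sqrt{1+|x|^2})$ are real analytic and linearly independent. The determinant of $d+2$ such vectors is thus a nonzero analytic function of the inputs, and almost surely does not vanish. So each unit is active on at most $d+1$ inputs.

By Cauchy–Schwarz in each coordinate, $|\bar F_I|^2\le\frac{d+1}{|I|}\cdot\frac1{|I|}\sum_{i\in I}|F(x_i)|^2$. This rearranges to the claim. ∎

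## B Proof of Lemma 3.2

Write $\hat{\mathbb P}$ and $\hat{\mathbb E}$ for sample averages. For a class of sets of VC dimension at most $d+1$, the uniform deviation of $\hat{\mathbb P}$ from $\mathbb P$ is at most $C\sqrt{d/n}$ with probability at least $1-e^{-d}$. This follows from Vershynin (2018, Theorem 8.3.23) and the bounded differences inequality.

Apply it to halfspaces intersected with the fixed set $\{|x|^2\ge(1-\varepsilon)d\}$. For fixed $\varepsilon>0$, with $d$ and $n/d$ large, we obtain

$$
\hat{\mathbb P}\big(v\cdot x>t,\ |x|^2\ge(1-\varepsilon)d\big)\ge\mathbb P(Z>t)-\varepsilon\quad\text{for all unit }v\text{ and all }t. \tag{5}
$$

**Trace.** By AM–GM, a central unit contributes to (1) at least

$$
2|c_j|\Big(\hat{\mathbb E}\,\sigma(v_j\cdot x-t_j)^2\cdot\hat{\mathbb E}\big[|x|^2\mathbf 1[v_j\cdot x>t_j]\big]\Big)^{1/2}.
$$

By (5), the first average is at least $\int_0^{\varepsilon^{-1/4}}2s\,(\mathbb P(Z>t_j+s)-\varepsilon)\,ds$. This tends to $\mathbb E\sigma(Z-t_j)^2$ as $\varepsilon\to0$, uniformly in $|t_j|\le T$. The second average is at least $(1-\varepsilon)d\,(\mathbb P(Z>t_j)-\varepsilon)$. For small $\varepsilon$ we obtain the second inequality of the lemma. Since $g(t_j)\ge g(T)$, we also obtain $V_T\le CS/\sqrt d$.

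**Top eigenvalue.** Put $p_0=\mathbb P(Z>T+1)/2$ and take $\varepsilon\le p_0$. For a central unit, both $\hat{\mathbb P}(v_j\cdot x>t_j)$ and $\hat{\mathbb E}\sigma(v_j\cdot x-t_j)$ are at least $p_0$. The coordinates $a_j$ and $b_j$ of the mean gradient give

$$
\lambda_{\max}\ge|\hat{\mathbb E}\nabla_\theta f_\theta|^2\ge p_0^2\sum_{j\text{ central}}(|w_j|^2+a_j^2)\ge2p_0^2V_T .
$$

**SAM objective.** Every $|\epsilon|\le\rho$ satisfies $\hat{\mathbb E}|f_{\theta+\epsilon}-f_\theta|\le2\sqrt{2L_\rho}$. Let $N_0^2$ be the sum of $|w_j|^2$ over central units. Let $N_\pm^2$ be the sum of $a_j^2$ over central units with $\pm a_j>0$.

If $N_0>0$, increasing each central $a_j$ by $\rho|w_j|/N_0$ raises the mean output by at least $\rho p_0N_0$. If $N_\pm>0$, increase $b_j$ by $\rho|a_j|/N_\pm$ on the central units of that sign. All resulting changes have the same sign, so the mean output moves by at least $\rho p_0N_\pm$. Hence

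$$
V_T\le N_0(N_++N_-)\le16L_\rho/(\rho p_0)^2 .\qquad∎
$$

## C Proof of Proposition 3.4

Constants in this appendix are absolute unless marked by subscripts. Write $h=h_{k,\tau}$ and $H=H_{k,\tau}$. A factor raised to the power zero is read as $1$.

### C.1 The probe is small on distant hyperplanes

We have

$$
h(z)=e^{-k/2}e^{-k(z-\tau-\mathrm i)^2/2},\qquad H=Qh,\qquad Q(z)=\big(k(z-\tau-\mathrm i)+z\big)^2-k-1 .
$$

Let $0\le\beta\le1$ and $\xi=\tau+X+\mathrm iY$, with $X,Y$ real. Gaussian integration gives

$$
|\mathbb Eh(\xi+\beta Z)|\le\exp\Big(-\frac k2+\frac\kappa2\big((Y-1)^2-X^2\big)\Big),\qquad\kappa=\frac k{1+k\beta^2}. \tag{6}
$$

**Lemma C.1.** *If $t\ge2|\tau|+4$, $\alpha^2+\beta^2=1$ and $\zeta\in\mathbb C$, then*

$$
|\mathbb EH(\alpha t+\zeta+\beta Z)|\le Ck^2t^2e^{-k/8+5k|\zeta|^2}.
$$

*Proof.* Put $\xi=\alpha t+\zeta$. If $k\beta^2\ge1$, then $\kappa\le k/2$. The exponent in (6) is at most

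$$
-\tfrac k2+\tfrac k4(1+|\zeta|)^2\le-\tfrac k8+\tfrac34k|\zeta|^2 .
$$

If $k\beta^2<1$, then $|\alpha|\ge1/2$, so $|X|\ge2-|\zeta|$. The quantity $(Y-1)^2-X^2$ is nonpositive when $|\zeta|\le1/2$, and is at most $(1+|\zeta|)^2\le9|\zeta|^2$ otherwise. The exponent is then at most $-\frac k2+\frac92k|\zeta|^2$.

Completing the square gives $\mathbb EH(\xi+\beta Z)=\mathbb Eh(\xi+\beta Z)\cdot\mathbb EQ(\xi'+\beta'Z)$, where

$$
\xi'=\frac{\xi+k\beta^2(\tau+\mathrm i)}{1+k\beta^2},\qquad\beta'=\frac{\beta}{\sqrt{1+k\beta^2}}\le1 .
$$

Since $|\xi'|\le t+|\zeta|$, the last factor has modulus at most $Ck^2t^2e^{|\zeta|^2}$. ∎

### C.2 Clusters of hyperplanes

The identity $\sigma(z)=z+\sigma(-z)$ lets us assume that every $t_j\ge2|\tau|+4$, after changing the affine part. That part is orthogonal to $H^u$.

Let $R=c_0/k$, where $c_0$ is a small absolute constant. Link units $j$ and $l$ if $|t_jv_j-t_lv_l|\le R/m$, and call the connected components *clusters*. Fix a cluster $\mathcal C$, and let $f_{\mathcal C}$ be the sum of its units. There are at most $m$ clusters, so it suffices to prove

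$$
|\langle f_{\mathcal C},H^u\rangle|\le Cm^7k^4e^{-k/8}\|f\|. \tag{7}
$$

Let $(v,t)$ be one member of $\mathcal C$. Write $x=sv+y$ with $y\perp v$, so that $s$ and $y$ are independent standard Gaussians. Put $\alpha_j=v_j\cdot v$.

For $j\in\mathcal C$ we have $|t_jv_j-tv|\le R$. Thus $|t_j-t|\le R$, and the component of $v_j$ orthogonal to $v$ has norm at most $R/t_j$. Also $\alpha_j>0$, so $1-\alpha_j\le R^2/t_j^2$. It follows that

$$
\sigma(v_j\cdot x-t_j)=\alpha_j\,\sigma\big(s-t-q_j(y)\big),\qquad q_j(y)=\frac{t_j-\alpha_jt-v_j\cdot y}{\alpha_j},\qquad\|q_j\|\le CR .
$$

Define the moments of the cluster by

$$
P_p(y)=\sum_{j\in\mathcal C}c_j\alpha_j\,q_j(y)^p,\qquad p\ge0 .
$$

Each $P_p$ is a real polynomial of degree at most $p$.

**Lemma C.2.** *For every $p\ge0$,*

$$
\|P_p\|\le Cm^7R^{-2}t^2e^{t^2/3}(CR\sqrt p)^p\,\|f\| .
$$

*Proof.* **Step 1: separation along a line.** For $j\in\mathcal C$ and $l\notin\mathcal C$, put $\mu=\alpha_l/\alpha_j$ and

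$$
\Delta_{jl}=(v_l\cdot x-t_l)-\mu(v_j\cdot x-t_j).
$$

This depends only on $y$. It is the value of $v_l\cdot x-t_l$ at the kink of unit $j$ on the line $s\mapsto sv+y$. Its norm $D$ satisfies

$$
D^2=|v_l-\mu v_j|^2+(t_l-\mu t_j)^2 .
$$

Suppose $D<1/2$. Then $\mu>0$ because $t_l\ge4$, and so $|\mu-1|\le D$. This gives $|v_l-v_j|\le2D$ and $|t_l-t_j|\le D(1+t_j)$. Hence

$$
R/m<|t_lv_l-t_jv_j|\le D(1+3t_j)\le4tD .
$$

In all cases, therefore, $D\ge R/(4mt)$.

A possibly degenerate Gaussian variable of any mean, with second moment $D^2$, lies in $[-\varepsilon,\varepsilon]$ with probability at most $C\varepsilon/D$. Let $\Delta(y)$ be the minimum of $R$ and all the $|\Delta_{jl}(y)|$. A union bound gives $\mathbb P(\Delta\le\varepsilon)\le Cm^3t\varepsilon/R$ for all $\varepsilon>0$. Integrating this bound yields

$$
\|\Delta^{-2}\|_{1/4}=\big(\mathbb E\Delta^{-1/2}\big)^4\le Cm^6t^2R^{-2}. \tag{8}
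$$

**Step 2: extracting a moment.** Fix $y$ with $\Delta(y)>0$. Since $|\alpha_l|\le1$, the kinks of units outside $\mathcal C$ are at distance at least $\Delta$ from all the points $t+q_j(y)$, $j\in\mathcal C$.

Mollify the indicator of the $\Delta/4$-neighborhood of these points at scale $\Delta/8$. The resulting function $\chi$ equals $1$ at the points and vanishes beyond distance $\Delta/2$ from them. It satisfies $|\chi^{(\nu)}|\le C\Delta^{-\nu}$ for $\nu\le2$. Integration by parts gives

$$
P_p(y)=\int f(sv+y)\,\big[\chi(s)(s-t)^p\big]''\,ds .
$$

Put $\varrho(y)=R+\max_{j\in\mathcal C}|q_j(y)|\ge\Delta(y)$. The second derivative above is supported in $|s-t|\le\varrho$ and is bounded by $C(p+1)^2\Delta^{-2}\varrho^p$.

Let $N(y)^2=\int f(sv+y)^2\varphi(s)\,ds$, so that $\|N\|=\|f\|$. Cauchy–Schwarz and the inequality $(t+\varrho)^2/4\le t^2/3+\varrho^2$ give

$$
|P_p|\le C(p+1)^2e^{t^2/3}\,N\,\Delta^{-2}\,e^{2\varrho^2}\varrho^p .
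$$

**Step 3: averaging over lines.** Each $q_j$ is Gaussian with norm at most $CR$. Bounding a maximum by a sum gives, for small $c_0$,

$$
\|e^{2\varrho^2}\|_4\le Cm^{1/4},\qquad\|\varrho^p\|_4\le m^{1/4}(CR\sqrt p)^p .
$$

Apply Hölder's inequality with $\frac12+4+\frac14+\frac14=5$, and use (8). This proves the claimed bound with $\|P_p\|_{1/5}$ in place of $\|P_p\|$.

Gaussian hypercontractivity states that $\|P\|_4\le3^{p/2}\|P\|_2$ for polynomials of degree at most $p$ in any dimension (Janson, 1997, Chapter 5). Together with $\|P\|_2\le\|P\|_{1/5}^{1/19}\|P\|_4^{18/19}$, it gives $\|P\|_2\le3^{9p}\|P\|_{1/5}$. The factor $3^{9p}$ is absorbed into $C^p$. ∎

### C.3 Expanding the probe around a cluster

Write $u\cdot x=\alpha s+\beta y_1$, where $y_1$ is a standard Gaussian coordinate of $y$ and $\alpha^2+\beta^2=1$. Define

$$
\Gamma(\zeta,y_1)=\int_0^\infty s\,H\big(\alpha(t+s+\zeta)+\beta y_1\big)\,\varphi(t+s+\zeta)\,ds=\sum_{p\ge0}\Gamma_p(y_1)\zeta^p .
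$$

For real $t'$, $X$ and $Y$, we have

$$
|\varphi(t'+\zeta)|\le e^{-0.45t'^2+6|\zeta|^2},\qquad|H(X+\mathrm iY)|\le C_{k,\tau}\,e^{2kY^2}. \tag{9}
$$

So $\Gamma$ is entire, and Cauchy's estimate gives $|\Gamma_p(y_1)|\le C_{k,\tau}(Ck/p)^{p/2}$ for real $y_1$. Since $\mathbb E|q_j|^p\le(CR\sqrt p)^p$ and $CR\sqrt k<1$, we may exchange sum and expectation:

$$
\langle f_{\mathcal C},H^u\rangle=\mathbb E\sum_{j\in\mathcal C}c_j\alpha_j\,\Gamma(q_j(y),y_1)=\sum_{p\ge0}\mathbb E\big[P_p(y)\,\Gamma_p(y_1)\big]. \tag{10}
$$

Expand $\Gamma_p=\sum_\nu A_{p\nu}\mathrm{He}_\nu$ in Hermite polynomials, normalized by $\|\mathrm{He}_\nu\|^2=\nu!$. The Hermite generating function gives

$$
\Psi(\zeta,\lambda):=\sum_{p,\nu}A_{p\nu}\zeta^p\lambda^\nu=\mathbb E\big[\Gamma(\zeta,Z)e^{\lambda Z-\lambda^2/2}\big]=\mathbb E\,\Gamma(\zeta,Z+\lambda).
$$

The last equality holds for real $\lambda$ by a change of variables, and for complex $\lambda$ by analyticity.

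Apply Lemma C.1 inside the integral defining $\Gamma$, at position $t+s$ and with complex displacement $\alpha\zeta+\beta\lambda$. With (9), this gives

$$
|\Psi(\zeta,\lambda)|\le E\,e^{8k(|\zeta|^2+|\lambda|^2)},\qquad E=Ck^2e^{-k/8}e^{-0.4t^2}.
$$

Cauchy's estimate on the circles $|\zeta|^2=p/k$ and $|\lambda|^2=\nu/k$ yields

$$
|A_{p\nu}|\le E\,(Ck/p)^{p/2}(Ck/\nu)^{\nu/2}.
$$

The polynomial $P_p$ is orthogonal to $\mathrm{He}_\nu(y_1)$ for $\nu>p$. Using $\nu!\le\nu^\nu$,

$$
\big|\mathbb E[P_p\Gamma_p]\big|\le\|P_p\|\Big(\sum_{\nu\le p}\nu!\,|A_{p\nu}|^2\Big)^{1/2}\le CE\,(Ck)^pp^{-p/2}\|P_p\| .
$$

Insert Lemma C.2 and sum in (10):

$$
|\langle f_{\mathcal C},H^u\rangle|\le Cm^7R^{-2}k^2e^{-k/8}\cdot t^2e^{-t^2/15}\cdot\|f\|\sum_{p\ge0}(CkR)^p .
$$

The factor $t^2e^{-t^2/15}$ is bounded. Since $kR=c_0$, the series is at most $2$ for small $c_0$. This proves (7). ∎

## D Proof of Theorems 4.1–4.3 and Corollary 4.4

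### D.1 Two common estimates

In the lower bounds we may assume $\|f_\theta\|\le2\|f^*\|$, since otherwise $\mathrm{Err}(\theta)\ge\|f^*\|^2$.

Given a constant $B\ge0$, set $T=2B+4$. Split $f_\theta=f_{\rm cen}+f_{\rm per}$ into its central and peripheral units. Then $\|f_{\rm cen}\|\le(1+T)V_T$, so $\|f_{\rm per}\|\le C(1+V_T)$. Proposition 3.4 gives

$$
|\langle f_{\rm per},H^u_{k,\tau}\rangle|\le Cm^8k^4e^{-k/8}(1+V_T)\qquad\text{for }|\tau|\le B. \tag{11}
$$

We also use the averaged probe $\bar H_{K,\tau}=K^{-1}\int_K^{2K}H_{k,\tau}\,dk$, for $K\ge2$. Put $\Omega=(z-\tau)^2/2-\mathrm i(z-\tau)$. As a function of $k$, $H_{k,\tau}(z)$ is $e^{-k\Omega}$ times a quadratic whose coefficients have modulus at most $C(1+z^2)$. Since $\operatorname{Re}\Omega\ge0$ and $|\Omega|\ge|z-\tau|$, the trivial bound and one integration by parts in $k$ give

$$
|\bar H_{K,\tau}(z)|\le C(1+z^2)K^2\min\Big\{1,\frac1{K|z-\tau|}\Big\}.
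$$

Consequently,

$$
\|\bar H_{K,\tau}\|\le CK^{3/2}. \tag{12}
$$

### D.2 Proof of Theorem 4.1(a) and (b)

Fix a small $\varepsilon>0$ depending on $\delta$, and choose $B$ with $\mathbb P(|Z|\ge B-1)\le\varepsilon^2$. Interpolate $\cos(kz)$ linearly on a uniform grid of $[-B,B]$ with mesh in $[\varepsilon/(2k),\varepsilon/k]$. Extend it by constants on both sides. Let $f^*$ be this function of $z=u\cdot x$, for any unit vector $u$.

Then $f^*$ is a network with at most $Ck$ units, $|f^*|\le1$, and $\|f^*-\cos(k\,u\cdot x)\|\le3\varepsilon$. As $\mathbb E\cos^2(kZ)\ge1/2$, we have $\|f^*\|^2\ge1/3$. The absolute slope jumps sum to at most $Ck^2$, so the teacher's weights satisfy

$$
\sum_j|a_j|\,|(w_j,b_j)|\le Ck^2 . \tag{13}
$$

Define

$$
h(z)=\sqrt{\frac k{2\pi}}\int_{-B}^Be^{\mathrm ik\tau}h_{k,\tau}(z)\,d\tau=e^{\mathrm ikz}\chi(z),
$$

where $\chi$ is the indicator of $[-B,B]$ convolved with $\mathcal N(0,1/k)$. We have $0\le\chi\le1$, $|\chi'|\le C\sqrt k$ and $|\chi''|\le Ck$. For large $k$, also $\|1-\chi\|\le2\varepsilon$.

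Put $W=-k^{-2}\operatorname{Re}(\mathcal Dh)^u$. These bounds give $\|W-\cos(k\,u\cdot x)\|\le2\varepsilon+Ck^{-1/2}$. Thus $\|W-f^*\|\le6\varepsilon$ for $k\ge C$.

Let $\theta$ satisfy the hypotheses of (a). By (2) and Lemma 3.2, $|\langle f_{\rm cen},W\rangle|\le V_T/k^2\le\varepsilon$ when $c$ is small. By (11) and $m^8\le e^{0.08k}$, we have $|\langle f_{\rm per},W\rangle|\le\varepsilon$ when $k$ is large. Therefore

$$
\|f^*-f_\theta\|\,\big(\|f^*\|+6\varepsilon\big)\ge\langle f^*-f_\theta,W\rangle\ge\|f^*\|^2-8\varepsilon .
$$

This proves (a) for small $\varepsilon$. Part (b) follows from Lemma 2.1 and $|y_i|\le1$. ∎

### D.3 Proof of Theorem 4.2

**(a)** Take $B=\max_l\tau_l$ and $\varepsilon=\delta/10$. Define

$$
W=\sum_lW_l,\qquad W_l=\operatorname{sign}(a_l^*)\,\frac{g(\tau_l)}{\varphi(\tau_l)}\,\operatorname{Re}\bar H^{u_l}_{K,\tau_l}.
$$

For unit $v$ and $|t|<T$, put $\psi_l(v,t)=\langle\sigma(v\cdot x-t),W_l\rangle$. For small $\eta>0$, let $U_l$ be the set of such $(v,t)$ with

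$$
\sqrt{1-(u_l\cdot v)^2}<\eta,\qquad|(u_l\cdot v)\,t-\tau_l|<\eta .
$$

Every point of $U_l$ is within $C\eta$ of $\pm(u_l,\tau_l)$. The teacher's hyperplanes are distinct, so the sets $U_l$ are disjoint for small $\eta$. Shrinking $\eta$ further, (2) and continuity give

$$
|\psi_l(v,t)|\le\frac{g(\tau_l)}{\varphi(\tau_l)}\varphi(t)\le(1+\varepsilon)g(|t|)\le(1+\varepsilon)g(t)\qquad\text{on }U_l .
$$

Outside $U_l$, apply (2) and (6) with $Y=0$. The exponent is $-(k-\kappa)/2-\kappa X^2/2$. If $\beta\ge\eta$, it is at most $-(k-\eta^{-2})/2$. If $|X|\ge\eta$, it is at most $-k\eta^2/2$. Thus $\psi_l\to0$ uniformly outside $U_l$ as $K\to\infty$.

Finally, $\psi_l(u_l,\tau_l)=\operatorname{sign}(a_l^*)g(\tau_l)$, and $g(t)\ge g(T)>0$. For all $K\ge C$ we conclude that

$$
\langle f^*,W\rangle\ge(1-\varepsilon)R^*,\qquad|\langle f_{\rm cen},W\rangle|\le(1+2\varepsilon)\sum_{j\text{ central}}|c_j|\,g(t_j).
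$$

Under either hypothesis of (a), with $c$ small, Lemma 3.2 bounds the last sum by $(1+\varepsilon)(1-\delta)R^*$ and gives $V_T\le C$. Hence $\langle f^*-f_{\rm cen},W\rangle\ge\delta R^*/2$.

Take $K=C\log m$ with $C$ large. Then (11) gives $|\langle f_{\rm per},W\rangle|\le\delta R^*/4$. By (12),

$$
\|f^*-f_\theta\|\ge\frac{\delta R^*}{4\|W\|}\ge c\,(\log m)^{-3/2}.
$$

**(b)** Rescale each teacher unit so that its two contributions to (1) are equal. Its sharpness becomes

$$
2|a_l^*|\Big(\hat{\mathbb E}\sigma(u_l\cdot x-\tau_l)^2\cdot\hat{\mathbb E}\big[(1+|x|^2)\mathbf 1[u_l\cdot x>\tau_l]\big]\Big)^{1/2}.
$$

After dividing the second average by $d$, both averages involve variables of bounded subexponential norm. Also $(1+|x|^2)/d\to1$ in $L^2$. Bernstein's inequality therefore bounds this expression by $(1+\delta)\,2\sqrt d\,|a_l^*|g(\tau_l)$ with high probability.

**(c)** Cauchy–Schwarz gives $\mathbb E\sigma(Z-\tau)<g(\tau)$. The inequality is strict because $Z-\tau$ is not constant on $\{Z>\tau\}$. Hence $\mathbb E|f^*|<R^*$.

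The variables $r_i|y_i|/\sqrt d$ have bounded subexponential norm, and their mean tends to $\mathbb E|f^*|$ as $d\to\infty$. Bernstein's inequality and Lemma 2.1 finish the proof. ∎

### D.4 Proof of Theorem 4.3

**(a)** Take $B=0$, so $T=4$. Direct integration gives

$$
\langle f^*,H^u_{k,0}\rangle=-2(h_{k,0}\varphi)'(0)=-2\mathrm ik\varphi(0).
$$

Therefore $|\langle f^*,\bar H^u_{K,0}\rangle|=3K\varphi(0)\ge K$.

Let $K=C(\bar S(\theta)+\log m)$ with $C$ large. By (2) and Lemma 3.2, $|\langle f_{\rm cen},\bar H^u_{K,0}\rangle|\le V_4\le K/4$. By (11), the peripheral contribution is also at most $K/4$. Now (12) gives $\|f^*-f_\theta\|\ge cK^{-1/2}$.

**(b)** Lemma 2.1 gives $\sqrt{2d}\le S_{\min}\le4\sqrt d$, so the lower bound follows from (a).

For the upper bound, let $\omega'=c\omega\ge1$. Start with the three-unit ramp

$$
\sigma(\omega'u\cdot x+1)-\sigma(\omega'u\cdot x-1)-1 .
$$

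Its test error is at most $1/\omega'$. With high probability $\hat{\mathbb E}(u\cdot x)^2\le2$, so its sharpness after rescaling is at most $C\omega'\sqrt d$.

Its training residuals have magnitude at most $1$. Fit them with the construction of Appendix A, using $M=2$. This adds at most $4\sqrt d$ to the sharpness, so the total is at most $\omega S_{\min}$ for small $c$.

Each nonzero added unit has $|c_j|\le2$ and $t_j=|x_j|/2\ge\sqrt{d/8}$. Since $\|\sigma(Z-t)\|\le e^{-t^2/4}$ for $t\ge0$, the added function has norm at most $2ne^{-d/32}\le2e^{-d/64}\le2/\sqrt\omega$. The resulting interpolator has error at most $C/\omega$. ∎

### D.5 Proof of Corollary 4.4

In cases 1 and 3, comparison with $\theta_{\rm mem}$ gives $S(\theta)\le S_{\min}$. Apply Theorem 4.1(a) and (b), Theorem 4.2(a) and (c) with $\delta=(1-\kappa^*)/2$, and Theorem 4.3(a).

In cases 2 and 4, all three tasks satisfy $\max_ir_i|y_i|\le Cd$ on the event of Lemma 2.1. Comparison with $\theta_{\rm mem}$ gives $\bar S(\theta)\le Cd/n$. This is below the required constants once $n/d$ is large enough, so part (a) of each theorem applies. ∎

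## E Proof of Theorem 4.1(c)

This is the standard norm-based argument (Neyshabur et al., 2015). Let $V\le Ck^2$ be the teacher's path norm, the left side of (13). After rescaling, the teacher has $|\theta|^2=2V$. A minimum-norm interpolator $\hat\theta$ therefore has path norm at most $|\hat\theta|^2/2\le V$.

Let $\mathcal F$ be the class of networks of any width with path norm at most $2V$. The difference $f=f_{\hat\theta}-f^*$ belongs to $\mathcal F$ and vanishes on the sample.

Let $\epsilon_i$ be independent random signs. Symmetrization and contraction give

$$
\mathbb E\sup_{f'\in\mathcal F}\big(\mathbb E|f'|-\hat{\mathbb E}|f'|\big)\le4V\,\mathbb E\sup_{|(w,b)|\le1}\Big|\frac1n\sum_i\epsilon_i\sigma(w\cdot x_i+b)\Big|\le8V\sqrt{\frac{d+1}n}.
$$

The supremum on the left is a $2V/\sqrt n$-Lipschitz function of $(x_1,\dots,x_n)$. Gaussian concentration then gives $\|f\|_1\le CV\sqrt{d/n}$ with probability at least $1-e^{-d/2}$.

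Every member of $\mathcal F$ also satisfies $\|f\|_p\le CV\sqrt p$ for $p\ge2$. Hölder's inequality with $p=2+\log n$ yields

$$
\mathrm{Err}(\hat\theta)=\|f\|^2\le\|f\|_1^{\frac{p-2}{p-1}}\,\|f\|_p^{\frac p{p-1}}\le CV^2\sqrt{\frac{d\log n}n}\le Ck^4\sqrt{\frac{d\log n}n}.\qquad∎
$$
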